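\documentclass{article}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\smax}{\sigma_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Direct-Search\\ on Stochastic Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
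Many min-max problems in machine learning can be accessed only through noisy function values. Anagnostidis, Lucchi and Diouane proposed an alternating direct-search method for such problems, with a nonconvex min player and a Polyak-\L{}ojasiewicz (PL) max player. They showed that, with a prescribed probability, it reaches an $\epsilon$-first-order Nash equilibrium in $\bigO(\epsilon^{-2}\log(\epsilon^{-1}))$ expected steps. We give a short, self-contained proof of their theorem. One use of the PL inequality bounds what the max player can win back after a move of the min player, and one elementary counting lemma bounds the length of both loops. The argument needs no renewal theory, no regularity of the maximizers and no lower bound on the step size. It also shows that the equilibrium is reached with probability one.
\end{abstract}

\section{Introduction}

Robust learning and the training of generative models lead to problems of the form
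\begin{equation}\label{eq:problem}
\min_{\x\in\R^n}\max_{\y\in\R^m} f(\x,\y)=\E[\tilde f(\x,\y,\xi)],
\end{equation}
where $\xi$ models the noise. When $\tilde f$ is a black box, a natural approach is direct-search: try a few points around the current one, move if the estimated improvement is large enough, and shorten the step otherwise.

\citet{ald}, henceforth ALD, analyzed an alternating direct-search method for~\eqref{eq:problem} when $f$ is smooth and $-f(\x,\cdot)$ satisfies the PL condition. Their main result (Theorem~7 there) has two parts. With exact values, the method reaches an $\epsilon$-first-order Nash equilibrium in $\bigO(\epsilon^{-2}\log(\epsilon^{-1}))$ steps. If the estimates of the two players are accurate only with probabilities $p_x,p_y>\frac12$, it does so with probability at least $\delta$, and the expected number of steps is
\begin{equation}\label{eq:ald}
\bigO\bigg(\frac{\epsilon^{-2}}{(2p_x-1)(2p_y-1)}\bigg(\log(\epsilon^{-1})+\Big[\log\frac{1-p_x}{p_x}\Big]^{-1}\log\Big(1-e^{\frac{\log\delta}{(2p_x-1)\epsilon^{-2}}}\Big)\bigg)\bigg).
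\end{equation}

Their proof is the only one we know. Beyond the usual one-step estimates, it has four components: (i) an imported renewal-reward theorem; (ii) a splitting of the inner loop into epochs, with an induction on the step size between epochs; (iii) a bound on the motion of $\y$, through quadratic growth and Lipschitz continuity of the maximizers; (iv) a study of a reflected random walk, which keeps the step size above a floor with probability $\delta$. We show that all four can be dispensed with. Our contributions are the following.
\begin{itemize}
\item We replace (i) and (ii) by one counting lemma, proved by a telescoping sum and applied once for each player.
\item We replace (iii) by the PL inequality at the point $(\text{new }\x,\text{ old }\y)$. The error of the inner solver then has to be absorbed only on average, so (iv) disappears.
\item We obtain the theorem under weaker conditions on the constants, with probability one, and without the second summand in~\eqref{eq:ald}.
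\end{itemize}
The whole proof is in Appendices~\ref{app:min} and~\ref{app:minmax}. It invokes no result from the literature.

\section{Related Work}

\paragraph{Direct-search methods for minimization problems}
It is classical that a step which is small relative to the gradient succeeds \citep{kolda}. This fact underlies the $\bigO(\epsilon^{-2})$ bound of \citet{vicente}; see \citet{survey} for a survey. For noisy values, adding a multiple of the squared step size to the objective gives a Lyapunov function \citep{paquette,dzahini,audet}. Our Lemma~\ref{lem:descent} is this known estimate (Theorem~2 of ALD), with the unused part of the forcing term retained.

\paragraph{Counting the steps of adaptive methods}
ALD rely on the renewal-reward theorem of \citet{blanchet}. The alternative of balancing increases against decreases of the step size goes back to \citet{gratton} and \citet{cartis}. The closest result to our Lemma~\ref{lem:count} is Theorem~2.1 of \citet{dsc}, which already replaces renewal theory by a direct count, for a fixed step-size threshold. Inserting it into the proof of ALD would remove (i) and leave (ii)--(iv). In our variant the threshold follows the current gradient and a small error is allowed at every step. We prove it by additive drift \citep{heyao} with a logarithmic step-size term, as \citet{akimoto} and \citet{he} do for evolution strategies. Taking the logarithm of the Lyapunov function to obtain a linear rate is borrowed from \citet[Section~4.6]{paquette}. Setting a per-step error against the average progress is familiar from noisy line search \citep{berahas}.

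\paragraph{Algorithms for finding equilibria in games}
\citet{nouiehed} analyze a gradient method for PL games through the value function $\max_\y f(\x,\y)$, after proving that it is smooth. \citet{diouane} apply direct-search to the value function of a bilevel problem, assuming its regularity and solving the lower level at each trial point. We also measure progress by the value function, but we never differentiate it.

\section{Preliminaries}

Norms are Euclidean. A function $h$ is $L$-smooth if $\nabla h$ is $L$-Lipschitz, in which case $|h(\z+\uu)-h(\z)-\nabla h(\z)^\top\uu|\le\frac L2\|\uu\|^2$.

\subsection{Min-Max Games}

\begin{definition}
A pair $(\x,\y)$ is an $\epsilon$-first-order Nash equilibrium ($\epsilon$-FNE) if both $\|\nabla_\x f(\x,\y)\|$ and $\|\nabla_\y f(\x,\y)\|$ are at most $\epsilon$.
\end{definition}

\begin{definition}
A differentiable function $h$ with finite infimum $h^*$ is $\mu$-PL if $h(\z)-h^*\le\|\nabla h(\z)\|^2/(2\mu)$ for all $\z$.
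\end{definition}

\subsection{Direct-Search Methods}

\paragraph{Spanning set}
Fix a finite set $\D$ of unit vectors with cosine measure at least $\kappa>0$. That is, for every $\uu$ some $\dd\in\D$ satisfies $\uu^\top\dd\ge\kappa\|\uu\|$.

\paragraph{Forcing function}
Fix $c>0$, $\gamma>1$ and $0<\sigma_0\le\smax$. A move of length $\sigma$ is accepted when the estimated decrease exceeds $c\sigma^2$. Algorithm~\ref{alg:poll} shows one step, which we call a \emph{poll}. Direct-search repeats it, starting from the step size $\sigma_0$. Ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{\textsc{Poll}$(h,\z_k,\sigma_k)$}\label{alg:poll}
Obtain estimates $\hat h_k$ of $h$ at $\z_k$ and at the trial points $\z_k+\sigma_k\dd$, $\dd\in\D$\;
Let $\z_k'$ be a trial point with the smallest estimate\;
\eIf{$\hat h_k(\z_k')<\hat h_k(\z_k)-c\sigma_k^2$}
{(success) $\z_{k+1}=\z_k'$ and $\sigma_{k+1}=\min\{\gamma\sigma_k,\smax\}$\;}
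{(failure) $\z_{k+1}=\z_k$ and $\sigma_{k+1}=\sigma_k/\gamma$\;}
\end{algorithm}

\section{Stochastic Direct-Search}\label{sec:min}

To treat both players at once, we let the objective change between polls. Let $\F_k$ describe everything that happens before poll $k$, and write $\E_k=\E[\,\cdot\mid\F_k]$. Poll $k$ is applied to an $L$-smooth function $h_k$ determined by $\F_k$. Put $g_k=\|\nabla h_k(\z_k)\|$.

\begin{assumption}\label{ass:noise}
Let $J_k$ be the event that every estimate in poll $k$ has error at most $\epsilon_f\sigma_k^2$. For all $k$,
\[
P(J_k\mid\F_k)\ge p>\tfrac12,\qquad
\E_k\big[|\hat h_k(\z)-h_k(\z)|^2\big]\le l_f^2\sigma_k^4\quad\text{for }\z=\z_k\text{ and }\z=\z_k'.
\]
\end{assumption}

This is the noise model of ALD.\footnote{As in their proof of Theorem~2, the variance bound is applied at the selected trial point. A bound known only for each fixed direction gives this one with $l_f\sqrt{|\D|}$ in place of $l_f$.} We write $q=2p-1$.

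\begin{definition}
A number $K$ is \emph{admissible} if, for some $\beta>0$,
\begin{equation}\label{eq:adm}
K\ge2\epsilon_f+\beta(\gamma^2-\gamma^{-2})
\qquad\text{and}\qquad
2l_f\sqrt{1-p}\le\theta:=\tfrac12\beta(1-\gamma^{-2}).
\end{equation}
\end{definition}

A forcing constant that meets the conditions of Theorem~5 or~6 of ALD is admissible: take $\beta=(1-v)/v$ in their notation. For exact values we have $p=1$ and $\epsilon_f=l_f=0$, and every $K>0$ is admissible.

\subsection{Convergence of Stochastic Direct-Search}

Whether it succeeds or fails, a poll makes expected progress of order $\sigma_k^2$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:noise}, if $K$ is admissible, then
\[
\E_k\big[h_k(\z_{k+1})-h_k(\z_k)+(c-K)\|\z_{k+1}-\z_k\|^2+\beta(\sigma_{k+1}^2-\sigma_k^2)\big]\le-\theta\sigma_k^2.
\]
\end{lemma}

This is of little use when $\sigma_k$ is small, but small steps tend to grow. Call poll $k$ \emph{long} if
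\[
\sigma_k\ge\min\{Cg_k,\ \smax/\gamma\},\qquad C=\frac{2\kappa}{L+2c+4\epsilon_f},
\]
and let $I_k$ be the indicator of this event. The next lemma says that a potential which pays for the long polls pays for all of them.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{ass:noise} hold. Let $\tau$ be a stopping time and $W_k\ge0$ an adapted process, with $W_0$ nonrandom, such that
\[
\E_k[W_{k+1}]\le W_k-I_k+q/4\qquad\text{on }\{k<\tau\}.
\]
Then $\E[\tau]\le\big(4W_0+2\log_\gamma(\smax/\sigma_0)\big)/q$.
\end{lemma}

A first choice of $W_k$ gives the rate for PL functions.

\begin{theorem}\label{thm:pl}
Run direct-search on a fixed $L$-smooth, $\mu$-PL function $h$, from a point with $h(\z_0)-h^*\le\Delta$. Let Assumption~\ref{ass:noise} hold and let $c$ be admissible. For $0<\eta\le\frac12$, the time $T_\eta=\inf\{k:g_k\le\eta\}$ satisfies
\[
\E[T_\eta]=\bigO\big(\log(\eta^{-1})/q\big).
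\]
The implied constant depends only on $\Delta,L,\mu,\kappa,c,\epsilon_f,\beta,\gamma,\sigma_0$ and $\smax$.
\end{theorem}

\section{Algorithm \& Convergence Guarantees}\label{sec:minmax}

We return to~\eqref{eq:problem}. The following hypotheses are Assumptions~3--5 of ALD, except that we do not need $\nabla_\x f$ to be Lipschitz in $\y$.

\begin{assumption}\label{ass:smooth}
For all $\x$ and $\y$, the function $f(\cdot,\y)$ is $L_{11}$-smooth, $f(\x,\cdot)$ is $L_{22}$-smooth, and $\nabla_\y f(\cdot,\y)$ is $L_{12}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:pl}
The functions $-f(\x,\cdot)$ are $\mu$-PL, with a common $\mu>0$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
Each $f(\cdot,\y)$ is bounded below and each $f(\x,\cdot)$ is bounded above.
\end{assumption}

Algorithm~\ref{alg:minmax} is the method of ALD.\footnote{They enlarge the min player's step at the start of the next search instead of right after a success. The polls are the same, once the initial step size is renamed.} Each player has its own parameters, marked by a subscript $x$ or $y$ where needed. As in their analysis, the inner loop is counted up to the time at which it attains a tolerance $\eta$ (their $\epsilon^{\max}$). Appendix~\ref{app:budget} treats inner loops of fixed length, which involve no gradient test.

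\begin{algorithm}[ht]
\caption{\textsc{Min-Max-Direct-search} \citep{ald}}\label{alg:minmax}
\KwIn{initial pair $(\x,\y)=(\x_{\mathrm{in}},\y_{\mathrm{in}})$, step size $\sigma=\sigma_0$ of the min player, tolerance $\eta$}
\For{$t=1,2,\dots$}{
Update $\y$ by direct-search on $-f(\x,\cdot)$, started at the current $\y$, until $\|\nabla_\y f(\x,\y)\|\le\eta$\;
Update $(\x,\sigma)$ by polling $f(\cdot,\y)$ until one poll succeeds\;
}
\end{algorithm}

Let $N$ be the number of polls, by both players, made before the current pair is first an $\epsilon$-FNE. Constants may depend on $f$, the initial pair and the fixed parameters, but not on $\epsilon,\eta,\delta,p_x$ or $p_y$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:bounded} hold, and let the polls of each player satisfy Assumption~\ref{ass:noise}. Suppose that $c_y$ is admissible for the max player and that
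\begin{equation}\label{eq:cx}
c_x>K+\frac{L_{12}^2}{2\mu}\qquad\text{for some $K$ admissible for the min player.}
\end{equation}
There is a constant $a\in(0,1]$ such that, for $0<\epsilon\le\frac12$ and $0<\eta\le a\epsilon\sqrt{2p_x-1}$, Algorithm~\ref{alg:minmax} reaches an $\epsilon$-FNE almost surely, and
\begin{equation}\label{eq:main}
\E[N]=\bigO\bigg(\frac{\epsilon^{-2}\log(\eta^{-1})}{(2p_x-1)(2p_y-1)}\bigg).
\end{equation}
With exact values and $\eta=a\epsilon$, we have $N=\bigO(\epsilon^{-2}\log(\epsilon^{-1}))$.
\end{theorem}

Theorem~\ref{thm:main} contains the theorem of ALD. For the largest allowed $\eta$ we have $\log(\eta^{-1})=\bigO(\log(\epsilon^{-1}))$ as soon as $\epsilon\le2p_x-1$, and Appendix~\ref{app:uniform} removes even this restriction. So~\eqref{eq:main} is the first summand of~\eqref{eq:ald}. The second summand is nonnegative, hence~\eqref{eq:ald} follows for every $\delta$.

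Condition~\eqref{eq:cx} is not a new hypothesis. ALD impose, within their proof, the stronger condition $c_x>K+L_{12}^2/(2\mu)+L_{22}L_{12}^2/(8\mu^2)$, where $K$ meets the requirements of their Theorem~5. Appendix~\ref{app:sharp} shows that the term $L_{12}^2/(2\mu)$ cannot be lowered.

The idea of the proof is as follows. After $\x$ moves a distance $r$, the gradient in $\y$ has norm at most $\eta+L_{12}r$. By the PL inequality, the max player can then gain at most $(\eta+L_{12}r)^2/(2\mu)$, wherever it goes. The spare forcing term $(c_x-K)r^2$ covers this gain up to $\bigO(\eta^2)$, and the remainder fits into the allowance $q/4$ of Lemma~\ref{lem:count}.

\section{Conclusion}

The complexity of alternating direct-search on nonconvex-PL games follows from a one-step estimate and a counting lemma, applied once for each player. The failure probability in the original theorem comes from asking every outer step to make progress, and it vanishes when progress is required only on average. Like the original bound, ours counts polls. Counting the samples needed to form the estimates is a separate question, which we have not addressed.

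\begin{appendices}

\section{Proofs of Section~\ref{sec:min}}\label{app:min}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Let $Q_k$ be the quantity inside the expectation, and let $e_k$ be the sum of the absolute estimation errors at $\z_k$ and $\z_k'$. After a failure, $Q_k=-2\theta\sigma_k^2$. After a success, $\|\z_{k+1}-\z_k\|=\sigma_k$ and $h_k(\z_{k+1})-h_k(\z_k)\le-c\sigma_k^2+e_k$. Since $e_k\le2\epsilon_f\sigma_k^2$ on $J_k$, the first part of~\eqref{eq:adm} then gives
\[
Q_k\le\big(-K+2\epsilon_f+\beta(\gamma^2-1)\big)\sigma_k^2+1_{J_k^c}e_k\le-2\theta\sigma_k^2+1_{J_k^c}e_k.
\]
The last bound therefore holds in both cases. By Cauchy--Schwarz and the second part of~\eqref{eq:adm}, $\E_k[1_{J_k^c}e_k]\le2l_f\sqrt{1-p}\,\sigma_k^2\le\theta\sigma_k^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Choose $\dd\in\D$ with $\nabla h_k(\z_k)^\top\dd\le-\kappa g_k$. By smoothness,
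\begin{equation}\label{eq:taylor}
h_k(\z_k+\sigma_k\dd)-h_k(\z_k)\le-\kappa g_k\sigma_k+\tfrac L2\sigma_k^2=-(c+2\epsilon_f)\sigma_k^2-\kappa\sigma_k(g_k-\sigma_k/C).
\end{equation}
So the poll succeeds if $\sigma_k<Cg_k$ and $J_k$ occurs.

Let $\ell_k=\log_\gamma(\smax/\sigma_k)\ge0$. No poll raises $\ell_k$ by more than $1$. A poll that is not long lowers it by exactly $1$ on $J_k$, so its expected change is at most $-p+(1-p)=-q$. As $1\le2-q$, every poll satisfies
\begin{equation}\label{eq:level}
\E_k[\ell_{k+1}]\le\ell_k-q+2I_k.
\end{equation}
Hence $V_k=\ell_k+2W_k\ge0$ satisfies $\E_k[V_{k+1}]\le V_k-q/2$ on $\{k<\tau\}$. This gives
\[
\tfrac q2\,P(\tau>k)\le\E[V_{\min\{k,\tau\}}]-\E[V_{\min\{k+1,\tau\}}],
\]
and summing over $k\ge0$ yields $\frac q2\E[\tau]\le V_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}

\begin{proof}
Let $\Phi_k=h(\z_k)-h^*+\beta\sigma_k^2$. Lemma~\ref{lem:descent} with $K=c$ gives $\E_k[\Phi_{k+1}]\le\Phi_k-\theta\sigma_k^2$. Set
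\[
W_k=\frac1\theta\bigg(\frac{\gamma^2\Phi_k}{\smax^2}+A\log\Big(1+\frac{\Phi_k}{\eta^2}\Big)\bigg),
\qquad A=\beta+\frac{1+1/(2\mu)}{C^2}.
\]
This is an increasing concave function of $\Phi_k$. Bounding it by its tangent at $\Phi_k$, we get
\[
\E_k[W_{k+1}]\le W_k-\frac{\gamma^2\sigma_k^2}{\smax^2}-\frac{A\sigma_k^2}{\Phi_k+\eta^2}.
\]
Suppose that $k<T_\eta$ and that poll $k$ is long. If $\sigma_k\ge\smax/\gamma$, the first fraction is at least $1$. Otherwise $\sigma_k\ge Cg_k$. Then the PL inequality and $\eta<g_k$ give $\Phi_k+\eta^2\le g_k^2/(2\mu)+\beta\sigma_k^2+g_k^2\le A\sigma_k^2$, so the second fraction is at least $1$. Thus Lemma~\ref{lem:count} applies with $\tau=T_\eta$. Finally, $W_0=\bigO(\log(\eta^{-1}))$ because $\Phi_0\le\Delta+\beta\sigma_0^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:minmax}}\label{app:minmax}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
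Parameters without a subscript belong to the min player. Let $\phi(\x)=\sup_\y f(\x,\y)$. By Assumption~\ref{ass:bounded}, $\phi$ is finite and $\phi^*=\inf\phi\ge\inf f(\cdot,\y_{\mathrm{in}})>-\infty$.

Each inner loop ends almost surely, by Theorem~\ref{thm:pl}. Number all the polls of the min player consecutively, $k=0,1,\dots$, and let $(\x_k,\y_k,\sigma_k)$ be the state just before poll $k$. These polls fit Section~\ref{sec:min} with $h_k=f(\cdot,\y_k)$, and $\|\nabla_\y f(\x_k,\y_k)\|\le\eta\le\epsilon$ for all $k$. So the current pair is an $\epsilon$-FNE at the time
\[
\tau=\inf\{k:\|\nabla_\x f(\x_k,\y_k)\|\le\epsilon\}.
\]

\emph{Polls of the min player.} Put $r_k=\|\x_{k+1}-\x_k\|$ and $D=c_x-K$. By~\eqref{eq:cx}, there is $B>0$ with $1/B+L_{12}^2/D=2\mu$. The PL inequality, Assumption~\ref{ass:smooth} and Cauchy--Schwarz give, in turn,
\begin{equation}\label{eq:key}
\phi(\x_{k+1})-f(\x_{k+1},\y_k)\le\frac{\|\nabla_\y f(\x_{k+1},\y_k)\|^2}{2\mu}\le\frac{(\eta+L_{12}r_k)^2}{2\mu}\le B\eta^2+Dr_k^2.
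\end{equation}
Since $\phi(\x_k)\ge f(\x_k,\y_k)$, it follows that
\[
\phi(\x_{k+1})-\phi(\x_k)\le h_k(\x_{k+1})-h_k(\x_k)+Dr_k^2+B\eta^2.
\]
By Lemma~\ref{lem:descent}, the process $\Psi_k=\phi(\x_k)-\phi^*+\beta\sigma_k^2\ge0$ therefore satisfies
\begin{equation}\label{eq:outer}
\E_k[\Psi_{k+1}]\le\Psi_k-\theta\sigma_k^2+B\eta^2.
\end{equation}
Before time $\tau$, a long poll has $\sigma_k\ge s:=s_0\epsilon$, where $s_0=\min\{C,\smax/\gamma\}$. Take $a=\min\{1,\frac{s_0}2\sqrt{\theta/B}\}$, so that $B\eta^2\le\theta s^2q_x/4$. Then Lemma~\ref{lem:count} applies to $W_k=\Psi_k/(\theta s^2)$ and gives $\E[\tau]=\bigO(\epsilon^{-2}/q_x)$.

\emph{Polls of the max player.} The first inner loop starts with optimality gap $\phi(\x_{\mathrm{in}})-f(\x_{\mathrm{in}},\y_{\mathrm{in}})$. By~\eqref{eq:key}, every later one starts with a gap of at most $(1+L_{12}\smax)^2/(2\mu)$. By Theorem~\ref{thm:pl}, the expected length of each inner loop, given the past, is thus at most a fixed number $M=\bigO(\log(\eta^{-1})/q_y)$. Each poll of the min player is followed by at most one inner loop, and $\{k<\tau\}\in\F_k$. Hence
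\[
\E[N]\le M+\sum_{k\ge0}(1+M)P(k<\tau)=M+(1+M)\E[\tau].
\]
This proves~\eqref{eq:main}, and in particular $N<\infty$ almost surely. With exact values, $q_x=q_y=1$ and $N$ is not random.
\end{proof}

\section{Complements}

The proof of Theorem~\ref{thm:main} is complete and uses nothing from this appendix. We comment here on its formulation, in the notation of Appendix~\ref{app:minmax}.

\subsection{The forcing constant}\label{app:sharp}

Let $f(x,y)=\frac12x^2+L_{12}xy-\frac\mu2y^2$, with exact values, $\D=\{\pm1\}$, $x_{\mathrm{in}}=1$, $\sigma_0=\smax=2$ and $0<c_x<L_{12}^2/(2\mu)$. At $x=\pm1$, the inner loop returns $y$ with $xy\ge(L_{12}-\eta)/\mu$. For small $\eta$, the trial point $-x$ lowers $f$ by $2L_{12}xy>4c_x$, while $3x$ raises it. So $x$ alternates between $1$ and $-1$ forever. Since $\partial_xf+(L_{12}/\mu)\partial_yf=(1+L_{12}^2/\mu)x$, no $\epsilon$-FNE is reached when $\epsilon$ is small.

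\subsection{The pair at the end of an outer iteration}

We found the equilibrium just before a poll of the min player, whose search need not end if $\x$ already minimizes $f(\cdot,\y)$. One may add the requirement $\sigma_k<s$ to the definition of $\tau$. The proof is unchanged, because a long poll before $\tau$ still has $\sigma_k\ge s$. The next accepted point, if there is one, then lies within $s$ of $\x_\tau$. So the pair that ends this outer iteration is an $\epsilon'$-FNE with $\epsilon'=(1+s_0\max\{L_{11},L_{12}\})\epsilon$.

\subsection{A tolerance independent of the accuracy probability}\label{app:uniform}

Theorem~\ref{thm:main} also holds for all $\eta\le a'\epsilon$, with a constant $a'\in(0,1]$. This matters only if $2p_x-1$ tends to zero faster than every power of $\epsilon$.

For a unit vector $\dd$, let $G(r)=\phi(\x_k+r\dd)-f(\x_k+r\dd,\y_k)$. As in~\eqref{eq:key}, $0\le G(r)\le(\eta+L_{12}r)^2/(2\mu)$ for $r\ge0$. Moreover, $G(r)+L_{11}r^2$ is a supremum of convex functions, hence convex. Using the first fact for $r\ge\eta$, and the chord over $[0,\eta]$ for $r\le\eta$, we get
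\[
G(r)-G(0)\le Dr^2+B'\eta r,\qquad B'=L_{11}+(1+L_{12})^2/(2\mu).
\]
So~\eqref{eq:outer} holds with $B'\eta\sigma_k$ in place of $B\eta^2$.

Let $\omega=(\gamma+\gamma^{-1})/2-1>0$. For $k<\tau$ we have $\E_k[\sigma_{k+1}]\ge(1+\omega)(\sigma_k-\sigma_k^2/s)$. Indeed, this is trivial if $\sigma_k\ge s$, and otherwise the step is multiplied by $\gamma$ with probability at least $\frac12$. Thus $\Psi_k'=\Psi_k+B'\eta(\smax-\sigma_k)/\omega$ satisfies
\[
\E_k[\Psi'_{k+1}]\le\Psi_k'-\big(\theta-B'(1+\omega^{-1})\eta/s\big)\sigma_k^2\le\Psi_k'-\tfrac12\theta\sigma_k^2
\]
when $a'$ is small enough. Apply Lemma~\ref{lem:count} to $W_k=2\Psi'_k/(\theta s^2)$ and conclude as before.

\subsection{Inner loops of fixed length}\label{app:budget}

For fixed $p_x,p_y$ and $\delta$, the order $\epsilon^{-2}\log(\epsilon^{-1})$ persists when the inner loop has no gradient test. The price is a failure probability and a second factor $1/q_y$.

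\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$. There is
\[
T=\bigO\Big(\frac{\log(\eta^{-1})}{q_y}+\frac1{q_y^2}\log\frac1{(1-\delta)q_x\epsilon}\Big)
\]
such that, if every inner loop makes exactly $T$ polls, then $\E[N1_H]=\bigO(T\epsilon^{-2}/q_x)$ for an event $H$ of probability at least $\delta$. With exact values, $T=\bigO(\log(\eta^{-1}))$ suffices and $H$ is certain.
\end{proposition}

\begin{proof}
Consider one inner loop with bounded initial gap, in the notation of Appendix~\ref{app:min}, and let $R_k=\sqrt{\Phi_k}$. A gradient step with step size $1/L$ shows that $g_k^2\le2L(h(\z_k)-h^*)$. With the PL inequality, this puts $R_k$ within constant factors of $g_k+\sigma_k$.

On $J_k$, the selected trial point is within $2\epsilon_f\sigma_k^2$ of the best one in value. If also $\sigma_k<Cg_k$, then~\eqref{eq:taylor} improves the bound on $Q_k$ in the proof of Lemma~\ref{lem:descent} by $\kappa\sigma_k(g_k-\sigma_k/C)$. Hence, for a constant $b>0$,
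\[
\E_k[\Phi_{k+1}]\le\Phi_k-\theta\sigma_k^2-\tfrac\kappa2\sigma_k\max\{g_k-\sigma_k/C,0\}\le\Phi_k-b\sigma_kR_k.
\]
By concavity, $U_k=R_k+\log\Phi_k$ decreases in conditional expectation by at least $b(\sigma_k/2+\sigma_k/R_k)\ge b'I_k$, for a constant $b'>0$. By~\eqref{eq:level}, $S_k=\ell_k+2U_k/b'+q_yk$ is a supermartingale. Smoothness gives $|\Phi_{k+1}-\Phi_k|=\bigO(\sigma_kR_k)$, so $|R_{k+1}-R_k|=\bigO(\sigma_k)$. Also $R_k,R_{k+1}\ge\sqrt\beta\,\sigma_k/\gamma$. Therefore $|S_{k+1}-S_k|\le\Lambda$ for a constant $\Lambda$.

For such a supermartingale, the Azuma--Hoeffding inequality \citep{azuma} states that $P(S_T-S_0\ge u)\le e^{-u^2/(2T\Lambda^2)}$ for $u>0$. Take $u=q_yT/2$. Except with probability $\zeta=e^{-q_y^2T/(8\Lambda^2)}$, we get $(2/b')\log\Phi_T\le S_0-q_yT/2$. Then $g_T^2\le2L\Phi_T\le\eta^2$, once $T$ exceeds a constant multiple of $\log(\eta^{-1})/q_y$. With exact values $S_T\le S_0$, and there is no exceptional event.

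In Appendix~\ref{app:minmax}, now let $\tau$ also stop at the first $k$ with $\|\nabla_\y f(\x_k,\y_k)\|>\eta$. Inequalities~\eqref{eq:key} and~\eqref{eq:outer} hold for $k<\tau$. So $\E[\tau]\le\bar\tau$ for a number $\bar\tau=\bigO(\epsilon^{-2}/q_x)$ that does not depend on $T$, and all inner loops up to time $\tau$ start with bounded gap. Let $H$ be the event that all of them attain the tolerance. Then $P(H^c)\le\zeta(1+\bar\tau)\le1-\delta$ for $T$ as stated, and $N\le(1+T)(1+\tau)$ on $H$.
\end{proof}

\end{appendices}
\end{document}
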